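# A Sharp Redundancy Threshold for Constrained Analysis Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how overcomplete an analysis operator can be and still be identified by $\ell_1$ minimisation over uniformly normalised tight frames (UNTFs). Yaghoobi, Nam, Gribonval and Davies introduced this learning principle, studied its local optima, and tested it on a random $a\times n$ UNTF with random $q$-cosparse signals. We locate the limit of *global* identifiability in that experiment as $n\to\infty$. We assume $n^2\le a\le n^{2+c_0}$, $1\le q\le n^{c_0}$ and at least $n^9$ noiseless signals, where $c_0>0$ is an absolute constant. With high probability, the reference operator is the unique global minimiser, up to the order and signs of its rows, if $a\le(\frac18-\varepsilon)n^2\log_2n$. If $a\ge(\frac18+\varepsilon)n^2\log_2n$, it is still a strict local minimiser but is not a global one. The transition is abrupt: just above it, every global minimiser misses about half of the reference rows. We also show that for $a\gg n^2\log n$, every UNTF is nearly matched or beaten, on every training set, by a UNTF with many almost repeated rows.

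## I. Introduction

A signal is cosparse when it is orthogonal to several rows of an analysis operator. More rows give a richer model, so one would like to learn operators which are as overcomplete as possible. This paper finds the point at which one standard learning principle stops selecting the correct operator.

### A. Constrained Analysis Operator Learning

Yaghoobi *et al.* [1] learn an operator $\Omega$ from training signals $X$ by minimising $\|\Omega X\|_1$. They observe that, if only the row norms are fixed, the minimiser repeats a single good row. They therefore also require $\Omega$ to be a tight frame. Their theory concerns local optimality, and their synthetic experiments recover random $24\times16$ operators.

Tightness consists of $n(n+1)/2$ equations, whatever the number $a$ of rows. For large $a$, it may be possible to delete some rows, repeat better ones, and remain almost tight. We determine when this pays.

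### B. Contributions

The first two results concern the random experiment of [1], under the assumptions stated in the abstract.

1. We prove that global identifiability has a sharp threshold at $a=\frac18n^2\log_2n$. Below it, one zero per signal is enough. Above it, further training signals do not help, nor does any cosparsity up to $n^{c_0}$.
2. We show that every global minimiser loses a constant fraction of the rows when $a$ exceeds the threshold by a constant factor. The reference operator remains a strict local minimiser, so a local analysis cannot detect this failure.
3. For arbitrary UNTFs and arbitrary data, we show that no inverse polynomial margin excludes almost repeated rows once $a\gg n^2\log n$.

### C. Related Work

For the synthesis model, local identifiability by $\ell_1$ minimisation was studied in [2], [3]. Sun and Huang [4] obtained global identifiability of overcomplete dictionaries using an additional volume term. For the analysis model, Seibert *et al.* [5] bounded the sample complexity of approximating a learning objective, and Sandbichler and Schnass [6] characterised the stationary points of online algorithms. When $q=1$, the expected cost of a single row is the one used for hyperplane clustering by Tsakiris and Vidal [7]. We know of no earlier redundancy threshold for the program of [1].

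Our proof uses the first and second moment approach to random discrepancy problems, see [8]. Kunisky *et al.* [9] carried it out sharply for signed sums of matrices from the Gaussian orthogonal ensemble. Here the summands have rank one, the coefficients are integers bounded below by $-1$, and a solution must also improve a nonlinear objective. Amplifying a weak second moment bound by concentration is an idea of Frieze [10].

### D. Notation and Terminology

We write $|\cdot|$ for the Euclidean norm and for cardinality. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The binary entropy, in bits, is $h$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Put
$$\alpha=\frac{a}{n^2\log_2n},\qquad L=\max\{a/n^2,\ \ln n\}.$$

Positive constants $c,C$ may change between lines and depend on fixed parameters such as $\varepsilon$. The symbol $\tilde O$ hides a factor $C(qL)^C$ with $C$ absolute. In estimates which do not involve $q$, the factor is $CL^C$. We choose $c_0\le1/100$ so small that each of these finitely many factors is at most $n^{1/100}$ for large $n$.

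### E. Organisation of the Paper

Section II gives the model and the results. Section III reduces the problem to integer reweightings of the rows. Sections IV and V treat the two sides of the threshold, and Section VI concludes. The appendices contain the estimates on the random operator.

## II. Formulation and Main Results

### A. The Recovery Experiment

After scaling the rows to unit norm, the noiseless program of [1] is
$$\min_{\Omega\in\mathcal C}\|\Omega X\|_1,\qquad \mathcal C=\{\Omega\in\mathbb R^{a\times n}:\ \Omega^T\Omega=\tfrac anI,\ \ |\omega_i|=1\ \ \forall i\},\tag{1}$$
where the $\omega_i$ are the rows of $\Omega$. Operators which differ only in the order and signs of their rows are called *equivalent*.

Let $\theta_1,\dots,\theta_a$ be independent uniform unit vectors. Almost surely there is a unique positive definite $A$, with $\operatorname{tr}A^2=n$, such that the vectors $u_i=A\theta_i/|A\theta_i|$ are the rows of some $\Omega_0\in\mathcal C$ [11]. This is the reference operator. Up to a rotation, it is the limit of the alternating projections which [1] applies to a Gaussian matrix, since these implement Tyler's iteration [12], [13].

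The $l$ columns of $X$ are drawn independently as $x=(I-P_S)g$. Here $g$ is standard Gaussian, $S$ is a uniform $q$-subset of $\{1,\dots,a\}$, and $P_S$ projects onto the span of $\{u_k:k\in S\}$.

Fix a tolerance in $(0,1/2]$. The *recovery rate* $r(\Omega)$ is the fraction of the $u_j$ which lie within that tolerance of some $\pm\omega_i$.

### B. The Threshold

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1/8)$ and suppose that*
$$n^2\le a\le n^{2+c_0},\qquad 1\le q\le n^{c_0},\qquad l\ge n^9.\tag{2}$$
*Then the following hold w.h.p.*

*(a) $\Omega_0$ is a strict local minimiser of (1).*

*(b) If $\alpha\le\frac18-\varepsilon$, the global minimisers are exactly the operators equivalent to $\Omega_0$.*

*(c) If $\alpha\ge\frac18+\varepsilon$, then $\Omega_0$ is not a global minimiser.*

*(d) If $\frac18+\varepsilon\le\alpha\le1/\varepsilon$, every global minimiser $\Omega$ satisfies $h(r(\Omega))\ge\frac1{8\alpha}-\varepsilon$.*

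*Remark 1.* The entropy equals one only at $1/2$. The recovery rate of the global minimisers therefore jumps from $1$ to about $1/2$ as $\alpha$ crosses $1/8$.

### C. Arbitrary Operators and Training Sets

A weaker obstruction of the same order needs no random model.

**Proposition 1.** *Let $n$ be large, $a\ge8n^2\log_2n$ and $\epsilon_a=9n\sqrt a\,2^{-a/(8n^2)}$. For every $\Omega\in\mathcal C$ there are $\Omega_+,\Omega_-\in\mathcal C$ such that*
$$\min_\pm\|\Omega_\pm X\|_1\le(1+\epsilon_a)\|\Omega X\|_1\quad\text{for every }X.$$
*Each $\Omega_\pm$ is within Frobenius distance $\epsilon_a$ of a matrix obtained from $\Omega$ by overwriting at least $a/10$ rows with copies of other rows.*

*Proof.* We use the pigeonhole argument familiar from partial colouring. The Gilbert–Varshamov bound gives more than $2^{a/4}$ words $y\in\{0,1\}^a$ of equal weight, at mutual distances at least $a/5$. The entries of $\sum y_i\omega_i\omega_i^T$ lie in $[-a/n,a/n]$. Hence two words have a difference $z$ for which every entry of $\sum z_i\omega_i\omega_i^T$ is at most $4(a/n)2^{-a/(4n^2)}$ in modulus.

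Let $V_\pm$ contain $1\pm z_i$ copies of $\omega_i$. Then $\|V_+X\|_1+\|V_-X\|_1=2\|\Omega X\|_1$, and
$$\|\tfrac naV_\pm^TV_\pm-I\|\le\epsilon':=4n2^{-a/(4n^2)}.$$
By [14], a frame with squared norms $n/a$ and frame operator within $\epsilon'$ of $I$ is within squared Frobenius distance $20\epsilon'n^2$ of an equal norm Parseval frame. This gives $\Omega_\pm\in\mathcal C$ with $\|\Omega_\pm-V_\pm\|_F\le\epsilon_a$. Finally, $\|(\Omega_\pm-V_\pm)x\|_1\le\sqrt a\,\epsilon_a|x|$, whereas $\|\Omega x\|_1\ge|\Omega x|^2/|x|=(a/n)|x|\ge\sqrt a|x|$. ∎

From now on we assume (2).

## III. Reduction to Row Reweightings

Define
$$\varphi(y)=1-\frac y2-\sqrt{1-y}=\frac12\big(1-\sqrt{1-y}\big)^2,\qquad H(w)=\frac aq\,\mathbb E_S\,\varphi(|P_Sw|^2).$$
On $[0,1]$ we have $y^2/8\le\varphi(y)\le y^2/2$. For a unit vector $w$,
$$\mathbb E|\langle w,x\rangle|=\sqrt{2/\pi}\;\mathbb E_S\sqrt{1-|P_Sw|^2}.$$
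The sum $\sum_i|P_S\omega_i|^2=qa/n$ is constant on $\mathcal C$. Thus the expected excess cost of $\Omega$ over $\Omega_0$ is $\sqrt{2/\pi}\,(ql/a)\,\Delta(\Omega)$, where
$$\Delta(\Omega)=\sum_jH(u_j)-\sum_iH(\omega_i).$$
Let $d(\Omega)$ be the least value of $\sum_i|\omega'_i-u_i|$ over operators $\Omega'$ equivalent to $\Omega$.

**Lemma 1.** *W.h.p., for all $\Omega\in\mathcal C$,*
$$\Big|\sqrt{\tfrac\pi2}\,\tfrac a{ql}\big(\|\Omega X\|_1-\|\Omega_0X\|_1\big)-\Delta(\Omega)\Big|\le n^{-5/4}d(\Omega).$$

*Proof.* Condition on $\Omega_0$. The function $w\mapsto l^{-1}\sum_k|\langle w,x_k\rangle|-\mathbb E|\langle w,x\rangle|$ is even and Lipschitz. Almost everywhere, its $i$th partial derivative is the centred empirical mean of $\operatorname{sgn}\langle w,x\rangle\,x(i)$. These functions of $x$ form a VC-subgraph class of dimension $O(n)$, with an envelope of second moment at most one. By the maximal inequality for such classes [15, Theorems 2.6.7 and 2.14.1], the supremum over $w$ has root mean square $O(\sqrt{n/l})$. The Lipschitz constant therefore has mean $O(n/\sqrt l)=o(n^{-5/4}/a)$, and Markov's inequality applies. ∎

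The next two lemmas are proved in Appendix B. The first says that $H$ has a conical peak at each reference row. Write $s_j(w)=(1-\langle w,u_j\rangle^2)^{1/2}$.

**Lemma 2.** *W.h.p., $H(u_j)-H(w)\le2s_j(w)$ for all $j$ and all unit $w$. If $j$ minimises $s_j(w)$, then also $H(u_j)-H(w)\ge s_j(w)/10$.*

The peaks have slightly different heights. To describe them, let
$$K(t)=\frac{(n+2)(n+4)t^4-6(n+2)t^2+3}{n^2-1},\qquad t_{ij}=\langle\theta_i,\theta_j\rangle,\qquad \zeta_i=\sum_{j\ne i}K(t_{ij}).$$
The function $K$ is the Gegenbauer polynomial of degree four with $K(1)=1$. For uniform $\theta$ and unit $v,w$,
$$\mathbb EK(\langle v,\theta\rangle)=0,\qquad \mathbb E\big[K(\langle v,\theta\rangle)K(\langle w,\theta\rangle)\big]=K(\langle v,w\rangle)/N,\tag{3}$$
where $N\asymp n^4$ is the dimension of the space of spherical harmonics of degree four.

**Lemma 3.** *There is a number $H_0$ such that w.h.p. $\max_i|H(u_i)-H_0|\le L^C/n$. If $\alpha\ge1/8$, then w.h.p. the vector $(H(u_i)-H_0-\zeta_i/8)_i$ has Euclidean norm $o(L)$.*

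A *reweighting* is an integer vector $z$ with $z_i\ge-1$ and $\sum z_i=0$. It describes the operator with $1+z_i$ copies of $u_i$. We write $m(z)$ for the number of entries equal to $-1$, and $R(z)=\sum z_i\theta_i\theta_i^T$.

*Remark 2.* The following heuristic, which ignores logarithmic factors in the norms, explains the constant. A reweighting can gain about $a/n\approx n$. Restoring tightness costs about $\|R(z)\|_*$, which is typically $n^{3/2}$. Shrinking this by $n^{-1/2}$ in $n^2/2$ dimensions has probability about $n^{-n^2/4}$. There are about $4^a$ reweightings, and the two quantities balance at $\alpha=1/8$. Integrality is essential, since nonzero real solutions of $\sum z_iu_iu_i^T=0$ exist as soon as $a>n(n+1)/2$.

## IV. Identifiability Below the Threshold

Put $k_0=n-\lceil n/\ln n\rceil$.

**Lemma 4.** *Let $n$ be large, $2\le k\le k_0$ and $m\ge2k+2$. For every symmetric $B$ and every $t>0$,*
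$$\mathbb P\Big(\Big\|\sum_{i\le m}\theta_i\theta_i^T-B\Big\|_*\le t\Big)\le(\ln n)^m\,m^{-k(k-1)/4}\,(Cntk^{-3/2})^{k(k+1)/2}.$$

*Proof.* Passing to the leading $k\times k$ block does not increase the nuclear norm. The density of the first $k$ coordinates $y$ of $\sqrt n\,\theta_i$, divided by the standard Gaussian density, is
$$\frac{\Gamma(n/2)}{\Gamma((n-k)/2)}\Big(\frac2n\Big)^{k/2}\Big(1-\frac{|y|^2}n\Big)_+^{(n-k-2)/2}e^{|y|^2/2}.$$
This is largest at $|y|^2=k+2$, where Stirling's formula bounds it by $C\sqrt{n/(n-k)}\le\ln n$. At the price of a factor $(\ln n)^m$, we may thus replace $n$ times the block by a Wishart matrix.

With $m'=m-k-1$, the Wishart density is
$$\frac{(\det W)^{m'/2}e^{-\operatorname{tr}W/2}}{2^{mk/2}\,\pi^{k(k-1)/4}\prod_{j=0}^{k-1}\Gamma(m'/2+1+j/2)}.$$
Its maximum is at $W=m'I$. Since $\Gamma(x+1+b)\ge(x/e)^xx^b$ for $b\ge0$, this maximum is at most $(m/4)^{-k(k-1)/4}$.

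It remains to bound the volume of the nuclear unit ball, in dimension $k'=k(k+1)/2$. A standard Gaussian symmetric matrix has density at most one, and operator norm at most $C\sqrt k$ with probability at least $1/2$. So the operator norm unit ball has volume at least $(c/\sqrt k)^{k'}$. The Euclidean unit ball has volume at most $(C/k)^{k'}$. By the Blaschke–Santaló inequality, the nuclear unit ball has volume at most $(Ck^{-3/2})^{k'}$. ∎

**Lemma 5.** *Let $\alpha$ be bounded and fix $\gamma\in(0,1)$. W.h.p., every reweighting with $m=m(z)\ge1$ and $8\alpha h(m/a)\le1-\gamma$ satisfies $\|R(z)\|_*>mn^{\gamma/4-1}$.*

*Proof.* Suppose first that $m\le n^{0.9}$. The support of $z$ has at most $2m$ elements, and distinct matrices $\theta_i\theta_i^T$ have inner products $t_{ij}^2=\tilde O(1/n)$. Gershgorin's theorem gives $\|R(z)\|_F\ge\sqrt m/2$, which suffices.

For larger $m$ we use a union bound. There are $\binom am\binom{a-1}m\le\binom am^2$ reweightings with $m(z)=m$. For each, apply Lemma 4 to $\min\{m,n^2\}$ of the vectors with $z_i=-1$, conditionally on all the others.

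If $n^{0.9}<m\le2n$, take $k=\lfloor m/3\rfloor$. The failure probability is at most $e^{-m^2}$, against at most $a^{2m}$ reweightings.

If $m>2n$, take $k=k_0$. Since $m/\sqrt{\min\{m,n^2\}}\le Ln$, the failure probability is at most $n^{-(1-\gamma/2-o(1))n^2/4}$. The number of reweightings is at most $2^{2ah(m/a)}\le n^{(1-\gamma)n^2/4}$. Summing over $m$ finishes the proof. ∎

*Proof of Theorem 1(a), (b), and of (d) given (c).* Let $\Omega\in\mathcal C$. Assign each $\omega_i$ to an index $j(i)$ minimising $s_j(\omega_i)$. Let $1+z_j$ be the number of rows assigned to $j$, and put $m=m(z)$ and $D=\sum_is_{j(i)}(\omega_i)$. By matching rows, and by Lemmas 2 and 3,
$$d(\Omega)\le2D+2m,\qquad \Delta(\Omega)\ge D/10-mL^C/n.\tag{4}$$
If $m=0$, then $\Delta\ge d/20$. Lemma 1 shows that $\Omega$ is then strictly worse than $\Omega_0$, unless the two are equivalent. This proves (a).

Both operators are tight, and $\|ww^T-u_ju_j^T\|_*=2s_j(w)$. Hence $\|\sum z_ju_ju_j^T\|_*\le2D$. Lemma 9(ii) of Appendix A gives $\|A-I\|=o(1)$ and $|A\theta_j|^2=1+O(L^C/n)$, so
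$$\|R(z)\|_*\le3D+mL^C/n.$$
Let $\alpha\le1/\varepsilon$, so that $L=O(\ln n)$, and take $\gamma=\varepsilon/2$. If $m\ge1$ and $8\alpha h(m/a)\le1-\gamma$, Lemma 5 gives $D\ge mn^{\gamma/4-1}/4$. Then (4) yields $\Delta\ge D/20\ge d/(200n)>0$, and again $\Omega$ is strictly worse than $\Omega_0$. This covers all cases in (b).

In (d), a global minimiser is strictly better than $\Omega_0$, by (c). It must therefore satisfy $8\alpha h(m/a)>1-\gamma$. Lemma 1 and (4) also give $D\le L^Cn=o(a)$, so all but $o(a)$ rows are within the tolerance of their assigned $\pm u_j$. The $u_j$ are nearly orthogonal, so an index with no assigned row is not recovered. Thus $r(\Omega)=1-m/a-o(1)$, and (d) follows. ∎

## V. A Better Operator Above the Threshold

Let $\alpha\ge\frac18+\varepsilon$ and put $\sigma=\sqrt a/n^2$. Then
$$L\asymp a/n^2\to\infty,\qquad a\sigma\asymp L\sqrt a\asymp nL^{3/2}.$$
We shall find a reweighting which gains $ca\sigma$ and can be made tight at cost $CnL$.

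Fix $\delta\in(0,1/10)$ with $1/(4\alpha)\le2-4\delta$. The law giving mass $2^{-j-2}$ to each integer $j\ge-1$ has mean zero and entropy two bits. Approximate it by a law $\nu$ on some $\{-1,\dots,M\}$, with rational masses, mean zero and entropy above $2-\delta$.

Partition the indices into $\mathcal I_0,\mathcal I_1,\mathcal J$, with $|\mathcal I_0|=2n^2$, $|\mathcal J|=\eta a+O(1)$ and $|\mathcal I_1|\nu$ integer valued. The constant $\eta\le\delta/4$ is chosen in Lemma 7 and depends only on $\delta$ and $M$. Put $\mathcal I=\mathcal I_0\cup\mathcal I_1$.

Let $\mathcal Z$ consist of the reweightings which vanish on $\mathcal J$, have $n^2$ entries of each value $\pm1$ on $\mathcal I_0$, and have empirical law $\nu$ on $\mathcal I_1$. They share the same norm $|z|\asymp\sqrt a$, and $|\mathcal Z|\ge2^{(2-2\delta)a}$. By the method of types, the uniform law on $\mathcal Z$ is at most $a^C$ times a law with independent, bounded, centred entries. Hoeffding's inequality gives, for any fixed $y$,
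$$\mathbb P_{z\in\mathcal Z}\big(|\langle z,y\rangle|>t|y|\big)\le a^Ce^{-ct^2}.\tag{5}$$
Finally, put $p_k=\mathbb P(\chi^2_{k-1}\le1)$, $p=\prod_{k\le n}p_k$ and $\mu=p|\mathcal Z|$. Since $p_k=k^{-k/2}e^{O(k)}$,
$$p=n^{-n^2/4}e^{O(n^2)}\ge4^{-a},\qquad\mu\ge2^{\delta a}.$$

### A. Many Reweightings Are Almost Tight

**Lemma 6.** *There is a constant $C_1$ such that w.h.p. the set $\mathcal S=\{z\in\mathcal Z:\|R(z)\|_F\le C_1L\sqrt n\}$ has at least $2^{-n-2}\mu$ elements.*

*Proof.* Write $\theta_i=g_i/|g_i|$ for $i\in\mathcal I$, where the $g_i$ are the rows of a standard Gaussian matrix $G$. Denote its columns by $g^1,\dots,g^n$, and let $Z=\operatorname{diag}(z_i)_{i\in\mathcal I}$.

*A regularity event.* For a small constant $\beta$ chosen below, let $\mathcal G$ be the event that:

- $\|G\|\le C\sqrt a$;
- $\|G^T\operatorname{diag}(y)G-(\sum y_i)I\|_F\le Ca\|y\|_\infty$ for all $y$;
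- every submatrix with at least $\beta a$ rows has least singular value at least $c\sqrt a$.

For suitable constants, $\mathbb P(\mathcal G^c)\le e^{-2a}$. The first property is standard. The second follows from Bernstein's inequality for Gaussian quadratic forms, with a union bound over at most $2^a$ sign vectors and a Frobenius net of size $5^{n^2}$. The third follows by a union bound from the estimate $\mathbb P(\sigma_{\min}\le t\sqrt m)\le(Ct)^{m-n+1}$ for $m\times n$ Gaussian matrices with $m\ge2n$ [16]. All three properties pass to subsets of the columns.

*First moment.* Let $\Pi_{z,k}$ project onto the span of $Zg^1,\dots,Zg^{k-1}$. Let $\mathcal E_z$ be the event that, for every $k$,
$$|\Pi_{z,k}g^k|\le1\qquad\text{and}\qquad|\langle g^k,Zg^k\rangle|\le C\sqrt a.$$
Given the earlier columns, the first condition has probability $p_k$. Condition also on a value of $\Pi_{z,k}g^k$ of norm at most one. The quadratic form then has mean $O(n)$, because $\operatorname{tr}Z=0$, and variance $O(a)$. The second condition thus holds with probability at least $1/2$.

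Hence $\mathbb P(\mathcal E_z)\ge2^{-n}p$, and the count $W=\sum_z\mathbf 1_{\mathcal E_z\cap\mathcal G}$ has mean at least $2^{-n-1}\mu$. On $\mathcal E_z\cap\mathcal G$, each column of the upper triangle of $G^TZG$ has norm $O(\sqrt a)$. Therefore
$$\|G^TZG\|_F\le C\sqrt{an}.\tag{6}$$

*Second moment.* For $z,z'\in\mathcal Z$, put $\rho=\langle z,z'\rangle/|z|^2$. If $|\rho|>1-\beta_0$, then $z'$ differs from $z$ or $-z$ in at most $2\beta_0M^2a$ places. Fix $\beta_0$ so small that each $z$ has at most $2^{\delta a}\le\mu$ such partners. As $\mathbb P(\mathcal E_z)\le p$, these pairs contribute at most $\mu^2$ to $\mathbb EW^2$.

Now let $|\rho|\le1-\beta_0$. Suppose that the matrix $\Gamma$ of the first $k-1$ columns has the three regularity properties. Group the rows by the value of $(z_i,z'_i)$, and discard the groups with fewer than $\beta a$ rows. The third property gives
$$|Z\Gamma x+Z'\Gamma y|^2\ge c^2\big(\beta_0|z|^2-2M^2(M+2)^2\beta a\big)(|x|^2+|y|^2).$$
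We choose $\beta$ so that the bracket is at least $\beta_0|z|^2/2$.

Let $Q,Q'$ be orthonormal bases of the ranges of $Z\Gamma$ and $Z'\Gamma$, and put $\Lambda=Q^TQ'$. The last display and the first two properties imply
$$\|\Lambda\|\le1-c,\qquad\|\Lambda\|_F\le\frac Ca\|\Gamma^TZZ'\Gamma\|_F\le C(1+|\rho|\sqrt n).$$
The conditional density of $(Q^Tg^k,Q'^Tg^k)$ is at most
$$(2\pi)^{1-k}\det(I-\Lambda^T\Lambda)^{-1/2}\le(2\pi)^{1-k}e^{C(1+n\rho^2)}.$$
The standard Gaussian density varies by a factor at most $\sqrt e$ on the unit ball. Both projections therefore have norm at most one with conditional probability at most $p_k^2e^{C(1+n\rho^2)}$. Multiplying over $k$,
$$\mathbb P(\mathcal E_z\cap\mathcal E_{z'}\cap\mathcal G)\le p^2e^{Cn+Cn^2\rho^2}.$$
By (5) and $n^2=o(a)$, the average of $e^{Cn^2\rho^2}$ over $z'$ is at most $a^C$. Hence $\mathbb EW^2\le e^{Cn}\mu^2$, and the Paley–Zygmund inequality gives $\mathbb P(W\ge2^{-n-2}\mu)\ge e^{-Cn}$.

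*Amplification.* By Gaussian concentration, w.h.p. $G$ is within Frobenius distance $C\sqrt n$ of a matrix in this last event. Such a perturbation changes each $G^TZG$ by $O(\sqrt{an})$. So $G$ itself satisfies (6), with a larger constant, for at least $2^{-n-2}\mu$ reweightings.

To remove the row norms, write $G^TZG/n=R(z)+\sum y_i\theta_i\theta_i^T$ with $y_i=z_i(|g_i|^2/n-1)$. W.h.p., $|y|\le C\sqrt{a/n}$ for all $z\in\mathcal Z$. The matrix $R(z)$ is traceless. Taking traceless parts and using Lemma 9(i),
$$\|R(z)\|_F\le C\sqrt{a/n}+C\sqrt L\sqrt{a/n}\le C_1L\sqrt n.\qquad∎$$

### B. One of Them Favours the Higher Peaks

**Lemma 7.** *For a suitable $\eta$, w.h.p. some $z\in\mathcal S$ has $\langle z,\zeta\rangle\ge ca\sigma$.*

*Proof.* For $i\in\mathcal I$ put $\zeta'_i=\sum_{j\in\mathcal I\setminus\{i\}}K(t_{ij})$, and let $F_z(\theta)=\sum_iz_iK(\langle\theta_i,\theta\rangle)$. Then
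$$\langle z,\zeta\rangle=\langle z,\zeta'\rangle+\sum_{j\in\mathcal J}F_z(\theta_j).$$

*The first term is usually small.* Define $\zeta''$ like $\zeta'$, using only the indices in $\mathcal I_1$, and extend it by zero. By (3), $\mathbb E|\zeta''|^2\le CL^2$ and $\mathbb E|\zeta'-\zeta''|^2\le CL$.

Condition on the vectors in $\mathcal I_1$, and call $z$ *bad* if $|\langle z,\zeta''\rangle|>L^{-1/4}\sqrt a\,|\zeta''|$. By (5), the bad fraction of $\mathcal Z$ is at most $\exp(-cn^2\sqrt L)$. Apply Lemma 4 to the $n^2$ negative entries of $z$ in $\mathcal I_0$, with $k=k_0$ and $t=C_1nL$. It shows that each $z$ belongs to $\mathcal S$ with conditional probability at most $p\exp(Cn^2\ln L)$.

The expected number of bad elements of $\mathcal S$ is thus $o(2^{-n}\mu)$. By Lemma 6 and Markov's inequality, w.h.p. the remaining elements form a set $\mathcal S_0$ with
$$|\mathcal S_0|\ge2^{\delta a/2},\qquad\max_{z\in\mathcal S_0}|\langle z,\zeta'\rangle|=o(a\sigma).$$

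*The second term can be made large.* The set $\mathcal S_0$ depends only on the vectors in $\mathcal I$, on which we now condition. By (3) and Lemma 9(i), we may assume that $\mathbb E_\theta F_y^2\asymp|y|^2/n^4$ for all $y$ supported on $\mathcal I$.

Fix a small $\lambda\le1/2$ and reveal the $\theta_j$, $j\in\mathcal J$, one at a time. Start with $\mathcal T=\mathcal S_0$. At step $j$, keep the $\lceil\lambda|\mathcal T|\rceil$ elements of $\mathcal T$ with the largest values $F_z(\theta_j)$, and let $\tau_j$ be the smallest retained value. Choose $\eta$ so that $\lambda^{|\mathcal J|}\ge2^{-\delta a/4}$. Then $|\mathcal T|\ge2^{\delta a/4}$ throughout.

Let a bar denote the average over the set $\mathcal T$ before the step, and put $v^2=\overline{F_z^2}$. Then $-2v\le\tau_j\le v/\sqrt\lambda$, and Cauchy–Schwarz gives $\overline{(F_z-\tau_j)_+}\le3\sqrt\lambda\,v$. Therefore
$$\tau_j=\overline{F_z}+\overline{|F_z-\tau_j|}-2\,\overline{(F_z-\tau_j)_+}\ \ge\ \overline{F_z}+\tfrac12\overline{|F_z-F_{z'}|}-6\sqrt\lambda\,v.$$

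Since $\mathcal T$ is exponentially large, at least half of its pairs differ in at least $ca$ places. For these pairs, hypercontractivity (Appendix A) gives $\mathbb E_\theta|F_z-F_{z'}|\ge c\sigma$. Also $\mathbb E_\theta F_z=0$ and $\mathbb E_\theta v^2\le C\sigma^2$. These constants depend only on $\delta$ and $M$.

We can thus fix $\lambda$, and then $\eta$, so that each $\tau_j$ has conditional mean at least $c\sigma$ and conditional second moment at most $C\sigma^2$. Chebyshev's inequality for martingales gives $\sum_j\tau_j\ge ca\sigma$ w.h.p. Any $z$ which survives all the steps has $\sum_jF_z(\theta_j)\ge\sum_j\tau_j$. ∎

### C. Restoring Exact Tightness

**Lemma 8.** *W.h.p. the following holds for every $z\in\mathcal S$. If the rows $v_i$ of $V$ consist of $1+z_j$ copies of each $u_j$, then some $\Omega\in\mathcal C$ satisfies $\sum_i|\omega_i-v_i|\le CnL$.*

*Proof.* Put $\Phi(\Omega)=\Omega^T\Omega-\frac anI$. Then $\Phi(V)=A(R(z)+\sum y_j\theta_j\theta_j^T)A$, where $y_j=z_j(|A\theta_j|^{-2}-1)$. By Lemma 9(ii), $|y|\le C$. The sum over $j$ has a traceless part of Frobenius norm $O(\sqrt L)$, and a scalar part of Frobenius norm $O(\sqrt{a/n})$. Hence $\|\Phi(V)\|_F\le CL\sqrt n$.

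As in Ekeland's variational principle, let $\Omega$ minimise
$$\|\Phi(\Omega)\|_F+\sqrt{a/n}\,\|\Omega-V\|_F$$
over matrices with unit rows. Comparison with $V$ gives $\|\Phi(\Omega)\|_F\le CL\sqrt n$ and $\|\Omega-V\|_F\le C\sqrt L$. The latter implies the stated distance bound.

Suppose that $\Phi(\Omega)\ne0$, and let $T=\Phi(\Omega)/\|\Phi(\Omega)\|_F$, which is traceless. On the product of spheres, the gradient of $\|\Phi\|_F$ has squared norm
$$4\sum_i|T\omega_i|^2-4\sum_i\langle\omega_i,T\omega_i\rangle^2.$$
The first sum is $(1+o(1))a/n$. For the second, write $v_i=u_{j(i)}$. Each index occurs at most $M+1$ times, and $\sum_i|\omega_i-\theta_{j(i)}|^2\le C(L+n)$ by Lemma 9(ii). Lemma 9(i) then bounds the second sum by $C(L+n)=o(a/n)$.

The gradient therefore has norm greater than $\sqrt{a/n}$, contradicting minimality. Thus $\Omega\in\mathcal C$. ∎

*Proof of Theorem 1(c).* Take $z$ from Lemma 7 and $\Omega$ from Lemma 8. By Lemmas 2 and 3,
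$$\Delta(\Omega)\le-\sum_jz_jH(u_j)+2\sum_i|\omega_i-v_i|\le-\tfrac18\langle z,\zeta\rangle+o(L\sqrt a)+CnL\le-cnL^{3/2}.$$
The sampling error in Lemma 1 is at most $2an^{-5/4}=o(n)$. Hence $\|\Omega X\|_1<\|\Omega_0X\|_1$. ∎

## VI. Summary and Conclusion

The UNTF constraint is meant to stop $\ell_1$ learning from repeating its cheapest rows. In the random experiment of [1], within the range (2), it succeeds up to $\frac18n^2\log_2n$ rows and fails beyond. Just above this point the global minimisers discard about half of the true operator, although that operator remains locally identifiable.

Theorem 1 is asymptotic and concerns the minimisers of (1), not the behaviour of an algorithm. It does not treat $a$ outside the range (2), or cosparsity comparable to $n$. Proposition 1 covers all larger $a$ and all data, but gives only a near tie. We have not optimised the number of training signals.

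## Appendix A. Estimates for the Random Operator

We use two published results.

- If $t$ is below an absolute constant and $a\ge Cn/t^2$, Tyler's estimator $\hat\Sigma$ of the $\theta_i$ satisfies $\|\hat\Sigma^{-1}-I\|\le t$ with probability at least $1-e^{-ct^2a}$ [13, Theorem 1.1]. Our $A^2$ is the multiple of $\hat\Sigma^{-1}$ with trace $n$.
- Hypercontractivity on the sphere [17] tensorises. A polynomial $P$ of bounded degree in the $\theta_i$ thus satisfies $(\mathbb E|P|^k)^{1/k}\le k^C(\mathbb EP^2)^{1/2}$ for $k\ge2$. In particular, $\mathbb E|P|\ge c(\mathbb EP^2)^{1/2}$, and $|P|\le(\ln n)^C(\mathbb EP^2)^{1/2}$ with probability at least $1-n^{-10}$.

Put $E=A^2-I$, $e_{ij}=\langle\theta_i,E\theta_j\rangle$, $b_{ij}=\langle u_i,u_j\rangle$ and $\tau=n^{-1/3}$.

**Lemma 9.** *The following hold w.h.p.*

*(i) For $i\ne j$, $t_{ij}=\tilde O(n^{-1/2})$. The Gram matrix $(t_{ij}^2-1/n)_{ij}$ of the matrices $\theta_i\theta_i^T-I/n$ has norm at most $CL$. The matrix $\mathbf K=(K(t_{ij}))_{ij}$ satisfies $\|\mathbf K-I\|\le1/2$.*

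*(ii) $\|E\|\le C\sqrt{n/a}$, $\sum_ie_{ii}^2\le CLn^2/a$, and all $e_{ij}$ are $\tilde O(1/n)$. In particular, $b_{ij}=t_{ij}+\tilde O(1/n)$.*

*(iii) For every unit $w$, the set $\mathcal B=\{k:|\langle w,u_k\rangle|>\tau\}$ has at most $2n^{2/3}$ elements, and*
$$\sum_{k\in\mathcal B}\langle w,u_k\rangle^2\le1+\tilde O(n^{-1/6}),\qquad\sum_{k\notin\mathcal B}\langle w,u_k\rangle^4=\frac{3a}{n^2}+\tilde O(n^{-1/3}).$$
*The same holds with $\theta_k$ in place of $u_k$. In particular, $\sum_k\langle w,\theta_k\rangle^4\le CL$.*

*Proof.* (i) The first claim is standard. The matrices $\theta_i\theta_i^T-I/n$ have Frobenius norm at most one, and their covariance operator has norm at most $2/n^2$. The matrix Chernoff inequality gives the second claim. For the third, expand the trace over closed walks and use (3):
$$\mathbb E\operatorname{tr}(\mathbf K-I)^4\le a^4N^{-3}+2a^3N^{-2}+Ca^2N^{-2}=o(1).$$

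(ii) The first bound follows from [13]. Since $E$ is traceless, (i) gives $\sum e_{ii}^2\le CL\|E\|_F^2$, which implies the second. Tightness of $\Omega_0$ means that $A^{-2}=\frac na\sum_k\theta_k\theta_k^T/(1+e_{kk})$. Hence
$$t_{ij}-e_{ij}+O(n/a)=\frac na\sum_{k\notin\{i,j\}}\frac{t_{ik}t_{jk}}{1+e_{kk}}.$$
By Cauchy–Schwarz, removing the denominators changes the right side by $\tilde O(a^{-1/2})$. What remains differs from $t_{ij}$ by a polynomial of root mean square $O(a^{-1/2})$. Hypercontractivity gives the third bound.

(iii) By the Gaussian operator norm bound and a union bound, any $3n^{2/3}$ or fewer of the $\theta_k$ have a Gram matrix of norm at most $1+\tilde O(n^{-1/6})$. The variables $\min\{|\langle w,\theta_k\rangle|,\tau\}^4$ are bounded by $n^{-4/3}$ and have variance $O(n^{-4})$. Bernstein's inequality on an $n^{-10}$-net shows that their sum is $3a/n^2+\tilde O(n^{-1/3})$, uniformly in $w$.

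Both statements transfer to the $u_k$, since $\langle w,u_k\rangle=(1+O(n^{-1/2}))\langle w',\theta_k\rangle$ with $w'=Aw/|Aw|$. The first bounds $|\mathcal B|$ and the sum over $\mathcal B$. The second gives the sum outside $\mathcal B$, because $|\mathcal B|\tau^4\le2n^{-2/3}$. ∎

## Appendix B. The Shape of the Expected Cost

### A. Proof of Lemma 2

Put $w_k=\langle w,u_k\rangle$, $\kappa=(q+2)a/(8n^2)$ and $s_0=n^{-1/14}$. By Gershgorin's theorem,
$$|P_Sw|^2=\big(1+\tilde O(n^{-1/2})\big)\sum_{k\in S}w_k^2.$$
We split the average defining $H(w)$ according to $S\cap\mathcal B$.

Sets containing two or more elements of $\mathcal B$ contribute at most $q|\mathcal B|^2/a=\tilde O(n^{-2/3})$. Sets with $S\cap\mathcal B=\{k\}$ contribute at most $\frac12(1+\tilde O(n^{-1/2}))(w_k^2+q\tau^2)^2$. Summed over any $\mathcal B'\subseteq\mathcal B$, this is at most $\frac12\sum_{\mathcal B'}w_k^4+\tilde O(n^{-1/2})$.

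For sets avoiding $\mathcal B$, use $\varphi(y)=y^2/8+O(y^3)$. By tightness and Lemma 9(iii),
$$\frac aq\,\mathbb E\Big(\sum_{k\in S\setminus\mathcal B}w_k^2\Big)^2=\sum_{k\notin\mathcal B}w_k^4+\frac{q-1}{a-1}\sum_{\substack{k,k'\notin\mathcal B\\k\ne k'}}w_k^2w_{k'}^2=8\kappa+\tilde O(n^{-1/3}).$$
Sets meeting $\mathcal B$ account for at most $|\mathcal B|q^2\tau^4$ of the left side. So the sets avoiding $\mathcal B$ contribute $\kappa+\tilde O(n^{-1/3})$ to $H(w)$. Altogether,
$$\kappa-s_0^2\le H(w)\le\kappa+\tfrac12\max_kw_k^2+s_0^2.\tag{7}$$

Fix $j$, put $s=s_j(w)$, and write $H=H^++H^-$ according to whether $S$ contains $j$ or not. If $s\le1/2$, then $j\in\mathcal B$ and $\sum_{\mathcal B\setminus\{j\}}w_k^2\le s^2+\tilde O(n^{-1/6})$. The same splitting gives
$$\kappa-s_0^2\le H^-(w)\le\kappa+\tfrac12s^4+s_0^2.\tag{8}$$
As $H^+(u_j)=1/2$, we obtain $|H(u_j)-\kappa-\frac12|\le s_0^2$. With (7), this proves both claims when $s>1/2$.

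Let $s\le1/2$. Up to sign, $w=u_j\cos\vartheta+v\sin\vartheta$, with $v$ a unit vector orthogonal to $u_j$ and $\sin\vartheta=s$. Then
$$H^+(w)=\tfrac12\,\mathbb E\big[(1-s|v-P_Sv|)^2\mid j\in S\big].$$
Tightness gives $\mathbb E[|P_Sv|^2\mid j\in S]\le2q/n$. Hence $H^+(u_j)-H^+(w)=s-s^2/2+o(s)$. It now suffices to show that $|H^-(w)-H^-(u_j)|\le s/8$. For $s\ge s_0$, this follows from (8).

For $s<s_0$, regard $H^-$ as a function of $\vartheta\in[0,2s_0]$. If $j\notin S$, then $|P_Sw|^2\le1/2$ on this arc. The second derivative of $H^-$ is therefore bounded in modulus by
$$C\,\frac aq\,\mathbb E\big(|P_Su_j|^4+|P_Sv|^4\big)\le C\big(H(u_j)+H(v)\big)=\tilde O(1).$$
By (8), the oscillation of $H^-$ on the arc is $O(s_0^2)$. Its derivative is thus $O(s_0)$ at some point, and $\tilde O(s_0)=o(1)$ throughout. ∎

### B. Proof of Lemma 3

In this proof, "const" denotes a deterministic number independent of $i$.

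*Removing the dependence on $q$.* We have $H(u_i)=\frac12+\frac{a-q}q\mathbb E'\varphi(|P_Su_i|^2)$, where $\mathbb E'$ averages over ordered $q$-tuples of distinct indices other than $i$. Let $b=(b_{ik})_{k\in S}$, and let $I+B$ be the Gram matrix of the rows in $S$. Expanding $|P_Su_i|^2=b^T(I+B)^{-1}b$ gives
$$\varphi(|P_Su_i|^2)=\tfrac18|b|^4-\tfrac14|b|^2\,b^TBb+P_6+\tilde O(n^{-7/2}),$$
where $P_6=\frac18(b^TBb)^2+\frac14|b|^2\,b^TB^2b+\frac1{16}|b|^6$.

Put $Q_i=\sum_{j\ne i}b_{ij}^4$. Since $\sum_{j\ne i}b_{ij}^2=a/n-1$, the first term contributes $\text{const}+Q_i/8+\tilde O(1/a)$ to $H(u_i)$.

The second term consists of monomials $b_{im}^2b_{ik}b_{kj}b_{ij}$ with $k\ne j$. By symmetry we may suppose that $j\ne m$. Fix the other entries of the tuple. Tightness gives $\sum_{j=1}^ab_{kj}b_{ij}=(a/n)b_{ik}$, and the excluded indices contribute $\tilde O(n^{-1/2})$ to this sum. Averaging over $j$ thus replaces the monomial by $b_{im}^2b_{ik}^2/n+\tilde O(n^{-4})$.

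In these new monomials and in $P_6$, replace each $b_{jk}$ by $t_{jk}$. By Lemma 9(ii), the error is $\tilde O(n^{-7/2})$. Given $\theta_i$, the resulting average is a U-statistic of order $q$, with constant mean and a kernel of second moment $\tilde O(n^{-6})$. By Hoeffding's variance bound, its variance is at most $q/(a-1)$ times this moment. It is a polynomial of degree at most twelve, so it is within $\tilde O(n^{-4})$ of its mean, simultaneously for all $i$. Multiplying by $(a-q)/q$,
$$H(u_i)=\text{const}+\tfrac18Q_i+\tilde O(n^{-3/2}).\tag{9}$$

*Removing the scaling $A$.* By tightness, $\sum_{j\ne i}K(b_{ij})=c_4Q_i+\text{const}$, where $c_4=1+O(1/n)$ is the leading coefficient of $K$. For $i\ne j$,
$$b_{ij}=t_{ij}+e_{ij}-\tfrac12t_{ij}(e_{ii}+e_{jj})+\tilde O(n^{-2}).$$
Taylor's formula gives
$$\sum_{j\ne i}K(b_{ij})=\zeta_i+T^{(1)}_i-\tfrac12T_i^{(2)}+\tfrac12T_i^{(3)}+\tilde O(n^{-3/2}),\tag{10}$$
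where, with all sums over $j\ne i$,
$$T_i^{(1)}=\sum K'(t_{ij})e_{ij},\qquad T_i^{(2)}=\sum t_{ij}K'(t_{ij})(e_{ii}+e_{jj}),\qquad T_i^{(3)}=\sum K''(t_{ij})e_{ij}^2.$$
We shall use the identity
$$tK'(t)=4K(t)+\frac{12(n+2)}{n^2-1}\Big(t^2-\frac1n\Big)+\frac{24}{n(n^2-1)}.\tag{11}$$

Write $T_i^{(1)}=\langle E\theta_i,y_i\rangle$ with $y_i=\sum_{j\ne i}K'(t_{ij})\theta_j$. Given $\theta_i$, the summands are independent and have second moment $O(n^{-3})$. By (11), their mean has norm $O(n^{-3})$. Hence $\mathbb E|y_i|^2\le Ca/n^3$. Hypercontractivity gives $T_i^{(1)}=\tilde O(1/n)$, and likewise $\zeta_i=\tilde O(1/n)$. Each summand of $T_i^{(2)}$ and $T_i^{(3)}$ is $\tilde O(n^{-3})$. None of these bounds involves $q$, so (9) and (10) prove the first claim.

For the second claim, let $\alpha\ge1/8$, so that $\sum e_{ii}^2\le C$. We bound the three vectors in Euclidean norm.

1. We have $|T^{(1)}|^2\le C(n/a)\sum|y_i|^2$. The right side has mean $O(L)$, so $|T^{(1)}|=o(L)$ w.h.p.
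2. Consider the matrix with entries $t_{ij}K'(t_{ij})$ and zero diagonal. By (11) and Lemma 9(i), its norm is $O(1)$. Its row sums are $\tilde O(1/n)$, by hypercontractivity. Thus $|T^{(2)}|=O(1)$.
3. Since $|K''(t)|\le C(t^2+1/n)$, Cauchy–Schwarz and Lemma 9(iii) give $|T_i^{(3)}|\le CL\|E\|^2\le C/n$. Thus $|T^{(3)}|\le C\sqrt L$.

The remainders in (9) and (10), and the effect of replacing $c_4$ by one in front of $\zeta$, have Euclidean norm $o(1)$. This proves the second claim. ∎
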